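# Sharing Dual Functions among Clusters: A Nearly Quadratic Lower Bound for Pairwise KL Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by divergence maximization scores a pair of clusters with a scalar dual function, through the Donsker–Varadhan form of the Kullback–Leibler (KL) divergence. With $k$ clusters there are $k(k-1)$ ordered pairs, so in practice a few dual functions are shared among them. We study the worst-case cost of this sharing, for $k$ cluster distributions with a common finite support, when each ordered pair uses one function from a common pool. Our main result is that recovering every pairwise divergence within any fixed factor can require $k^{2-o(1)}$ functions. This holds even if each pair may apply its own monotone transformation to its function. For total variation, about $k^{3/2}$ functions are known to suffice. We also locate the factor at which a nearly linear pool becomes possible: a factor $o(\log k)$ can require $k^{3/2-o(1)}$ functions, while $k^{1+o(1)}$ always suffice for a factor $\omega(\log k)$. Finally, we determine up to a factor $1-1/k$ the worst-case fraction of the sum of the divergences that $m$ untransformed functions retain. Two functions may retain only about $1/k$ of it.

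## 1 INTRODUCTION

Information theoretic clustering judges a partition by the distributions of its clusters. Garg et al. [2023] propose to maximize the KL divergences between these distributions, computed in the dual form of Donsker and Varadhan [1975]. A dual function places the data on a line, where clusters can be read off from cut points. This makes their algorithms fast and easy to interpret.

The optimal dual function, however, depends on the pair of clusters being compared. Garg et al. acknowledge that each pair calls for its own estimator, and they report that two shared estimators work well in their experiments. Their guarantees for $k$ clusters take the dual function as given. It is natural to seek a stronger guarantee, stated in terms of the divergences themselves, perhaps using a somewhat larger pool of functions. We ask *how large that pool must be*.

There is reason to expect a substantial saving. For any $k$ distributions, $O(k^{3/2}\sqrt{\log k})$ test functions recover all pairwise total variation distances within a factor of 6 [Kamath et al., 2025, Theorem 13]. We show that KL divergence admits no polynomial saving over one function per pair, at any constant factor.

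**Contributions** All results concern the worst case over distributions with a common finite support, with one function from the pool used for each ordered pair. (i) Every constant factor requires $k^{2-o(1)}$ dual functions, and the exponent 2 is optimal. (ii) Every factor $o(\log k)$ requires $k^{3/2-o(1)}$ functions. Both lower bounds allow a separate monotone transformation for each pair. (iii) Every factor $\omega(\log k)$ is attainable with $k^{1+o(1)}$ functions. (iv) For the sum of all pairwise divergences, without transformations, we find the trade-off between pool size and retained value up to a factor $1-1/k$.

**Other Related Works** The closest result we know is that of Kamath et al. [2025]. Their accompanying lower bound concerns abstract digraphs and does not construct distributions. Known limitations of the Donsker–Varadhan estimator concern sample size and variance for a single pair [McAllester and Stratos, 2020, Song and Ermon, 2020]. Ours persist with exact expectations and unrestricted functions. Ohl et al. [2022] study one-versus-all and one-versus-one divergence objectives for clustering. Our upper bound borrows from graph spanners [Althöfer et al., 1993], distance oracles [Thorup and Zwick, 2005], and the use of intermediate distributions in density ratio estimation [Rhodes et al., 2020].

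## 2 OUR APPROACH

Throughout, $k\ge2$, logarithms are natural, and cluster distributions $P_1,\dots,P_k$ are strictly positive on a common finite set $\mathcal X$. The *value* of a dual function $f:\mathcal X\to\mathbb R$ is
$$V_f(P\|Q)=\mathbb E_Pf-\log\mathbb E_Qe^f .$$
The Donsker–Varadhan formula says that $V_f(P\|Q)\le D(P\|Q)$, with equality at $f=\log(P/Q)$.

For $\alpha\ge1$, let $N(k,\alpha)$ be the least $m$ such that any $k$ cluster distributions admit a pool $\mathcal F$ of at most $m$ functions with
$$\max_{f\in\mathcal F}V_f(P_i\|P_j)\ \ge\ D(P_i\|P_j)/\alpha\qquad\text{for all } i\ne j .$$
Define $N_{\rm mon}(k,\alpha)$ in the same way, but let each pair replace $f$ by $\varphi\circ f$ for a nondecreasing or nonincreasing $\varphi$ of its choice. Each pair may then rescale, reverse or clip the dual space, and place its own cut points. Thus $N_{\rm mon}$ counts one-dimensional orderings of the data, and
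$$N_{\rm mon}(k,\alpha)\le N(k,\alpha)\le k(k-1).$$

**A constant factor needs a nearly quadratic pool** Our main result shows that the trivial upper bound has the right exponent.

**Theorem 1** *There is an absolute constant $C$ such that, for all sufficiently large $k$ and all $1\le\alpha\le(\log\log k)^{1/3}$,*
$$N_{\rm mon}(k,\alpha)\ \ge\ k^{\,2-C\alpha^2\log\log\log k/\log\log k}.$$
*In particular, $N_{\rm mon}(k,\alpha)$ and $N(k,\alpha)$ are both $k^{2-o(1)}$ for every fixed $\alpha$.*

**The threshold for a nearly linear pool is logarithmic** A second construction gives a smaller exponent over a much longer range of factors.

**Theorem 2** *For every $\epsilon>0$ there is $c>0$ such that, for all sufficiently large $k$ and all $1\le\alpha\le c\log k$,*
$$N_{\rm mon}(k,\alpha)\ge k^{3/2-\epsilon}.$$

The order $\log k$ cannot be improved.

**Theorem 3** *There is an absolute constant $C$ such that, for all integers $k,t\ge2$,*
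$$N(k,\,Ct^6\log k)\le C\,t\,k^{1+1/t}\log k .$$

Letting $\epsilon\to0$ and $t\to\infty$ slowly gives contributions (ii) and (iii). Theorem 3 needs no bound on the likelihood ratios or on the range of the divergences.

**The sum of the divergences** One might settle for preserving the total. Let
$$\rho(k,m)=\inf_{P_1,\dots,P_k}\ \sup_{|\mathcal F|\le m}\ \frac{\sum_{i\ne j}\max_{f\in\mathcal F}V_f(P_i\|P_j)^+}{\sum_{i\ne j}D(P_i\|P_j)},$$
where the $P_i$ are not all equal. The positive part lets a pair fall back on the zero function.

**Theorem 4** *For $1\le m\le k(k-1)$, we have $(1-1/k)\,U\le\rho(k,m)\le U$, where*
$$U=\min\Big\{\frac{m}{2(k-1)},\ \frac12+\frac{m}{2k(k-1)}\Big\}.$$

So two shared functions guarantee at most a fraction $1/(k-1)$ of the total. With $k$ functions one can always retain half, and any fixed fraction above one half requires $\Omega(k^2)$ functions in the worst case.

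## 3 WORST-CASE EVALUATION

We now describe the examples behind Theorems 1 and 2. All proofs are in the supplement.

### 3.1 WHAT MAKES A DUAL FUNCTION HARD TO SHARE?

Our clusters come in two types, and each puts half of its mass on a background distribution $\mu$. A left cluster puts the other half on a rare set $A_u$. A right cluster puts it on a distribution $\nu_v$ with thin support.

For many pairs, $\nu_v$ has noticeable mass inside $A_u$. A good dual function for such a pair must be large on much of $A_u$ while avoiding this mass. We arrange that no function can do so for many $v$ at once. The background, in turn, prevents a function from being large on many sets $A_u$.

Formally, a *gadget* with parameters $a,\beta,p\in(0,1)$ and $\eta\in(0,1]$ consists of:

- a strictly positive distribution $\mu$ on $\mathcal X$;
- a random left label $u$, which determines a set $A_u$ with $\mu(A_u)=a$, and hence $\mu_u=\mu(\cdot\mid A_u)$;
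- an independent random right label $v$, which determines a distribution $\nu_v$;
- a relation $u\sim v$ with $\Pr_v[u\sim v]=p$ for every $u$.

We require the following for every $Z\subseteq\mathcal X$.

**(G1)** If $u\sim v$, then $\mu_u(\operatorname{supp}\nu_v)\le1/2$.

**(G2)** $\Pr_u[\mu_u(Z)>\mu(Z)+2\beta]\le1/k$.

**(G3)** For every $u$, $\ \Pr_v[u\sim v\text{ and }\mu_u(Z)>\nu_v(Z)/\eta+2\beta]\le1/k$.

**Lemma 1** *Given a gadget, put $L=\log(1/a)$ and $s=|\mathcal X|+\lceil\log_2(4k/p)\rceil$. If*
$$\alpha\big(\log(1/\eta)+2\beta L+4\big)<L/4-1/2,\tag{1}$$
*then $N_{\rm mon}(k,\alpha)\ge pa\beta k^2/(40s^2)$.*

### 3.2 THE TWO CONSTRUCTIONS

**Partially erased rows** This gadget gives Theorem 1. A right label $v$ is an $M\times n$ matrix of independent bits, each equal to 1 with probability $\gamma\le1/2$. A left label is a uniform $u\in[n]^M$, which picks one position in each row. We set $u\sim v$ if $v_{m,u_m}=1$ for all $m$, so $p=\gamma^M$.

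Let $\mathcal X=[M]\times\{0,1,*\}^n$. To sample $(m,x)$ from $\nu_v$, choose a uniform row $m$ of $v$. Keep each of its bits independently with probability $\eta$, and replace the others by $*$. Finally, let
$$\mu=\mathbb E_v\nu_v,\qquad A_u=\{(m,x):x_{u_m}=1\},\qquad a=\eta\gamma .$$
The erasures separate two costs. Being related to $u$ has probability $\gamma^M$, whatever $\eta$ is. Noticeably biasing the other visible bits has probability $e^{-\Omega(\beta^2M/\eta)}$. A small $\eta$ therefore gives (G3) while $p$ remains $k^{-o(1)}$.

**Polynomial identities** This gadget gives Theorem 2. Fix an integer $d\ge2$ and a prime $q$, and let $n=2d^2$. The labels consist of independent uniform univariate polynomials over $\mathbb F_q$:

- $u$ is a row vector of $n$ polynomials of degree less than $d$;
- $v=(Y,\zeta)$, where $Y$ is an $n\times d$ matrix of polynomials of degree less than $d^2$, and $\zeta$ is a row vector of $d$ polynomials of degree less than $d^2+d$.

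We set $u\sim v$ if $\zeta=uY$, so $p=q^{-d^3-d^2}$. Let $\mu$ be uniform on $\mathcal X=\mathbb F_q\times\mathbb F_q^n\times\mathbb F_q$, and let
$$A_u=\{(\tau,y,z):z=u(\tau)y\},\qquad a=1/q .$$
The distribution $\nu_v$ is the law of $(\tau,Y(\tau)c,\zeta(\tau)c)$. Here $\tau$ is uniform, and $c$ is independent and uniform among the vectors of $\mathbb F_q^d$ with $c_1=1$. If $u\sim v$, then $\nu_v$ is supported in $A_u$, and we take $\eta=1$.

## 4 CONCLUSIONS

Sharing one-dimensional dual spaces cannot give a constant-factor guarantee for every ordered pair unless their number is $k^{2-o(1)}$. A nearly linear number becomes possible at factors just above order $\log k$. For factors between $(\log\log k)^{1/3}$ and $o(\log k)$, our results place the exponent between $3/2$ and $2$ and leave its value open.

These are statements about the divergences of given cluster distributions. They do not bound the quality of the partition returned on a particular dataset. They also suggest a remedy. If a pair may take the *difference* of two functions, then the $k$ functions $\log P_i$ recover every divergence exactly, as in multiclass density ratio estimation [Srivastava et al., 2023]. The price is that pairs no longer share the lines on which cut points are sought.

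# Supplementary Material

## A PROOF OF LEMMA 1

**Choosing the clusters** Draw $\lfloor k/2\rfloor$ labels $u_i$ and $\lceil k/2\rceil$ labels $v_j$ independently. Let $E=\{(i,j):u_i\sim v_j\}$.

Among at most $k$ independent events of probability at most $1/k$, the chance that $s$ or more occur is at most $1/s!\le2^{1-s}$. By (G2), (G3) and a union bound, the following statements hold for all $Z$, except with probability $k2^{|\mathcal X|}2^{1-s}\le p/2$.

(a) Fewer than $s$ indices $i$ satisfy $\mu_{u_i}(Z)>\mu(Z)+2\beta$.

(b) For each $i$, fewer than $s$ indices $j$ satisfy both $(i,j)\in E$ and $\mu_{u_i}(Z)>\nu_{v_j}(Z)/\eta+2\beta$.

The fraction of left–right pairs in $E$ lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability greater than $p/2$. There are at least $k^2/5$ left–right pairs, so we can fix labels satisfying (a), (b) and $|E|\ge pk^2/10$. The $k$ cluster distributions are
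$$P_i=\tfrac12(\mu+\mu_{u_i}),\qquad Q_j=\tfrac12(\mu+\nu_{v_j}).$$

**Pairs in $E$ have large divergence** For $(i,j)\in E$, let $S=A_{u_i}\setminus\operatorname{supp}\nu_{v_j}$. Then $P_i(S)\ge1/4$ by (G1), and $Q_j(S)\le a/2$. The dual function $L\mathbf 1_S$ gives
$$D(P_i\|Q_j)\ge L/4-\log(3/2)\ge L/4-1/2.\tag{2}$$

**One function serves few pairs** Fix $f$. The sets $\{f\ge y\}$, $y\in\mathbb R$, form a chain, and so do the sets $\{f\le y\}$. In each chain, group the sets by the value of $\lfloor\mu(Z)/(a\beta)\rfloor$, and call the smallest set in each group its representative. There are at most $4/(a\beta)$ representatives in total.

Mark a pair $(i,j)\in E$ if some representative $Z'$ satisfies
$$\mu_{u_i}(Z')>\max\{\mu(Z'),\ \nu_{v_j}(Z')/\eta\}+2\beta .$$
By (a) and (b), at most $4s^2/(a\beta)$ pairs are marked.

Let $(i,j)\in E$ be unmarked. Let $Z$ belong to either chain, with representative $Z'\subseteq Z$. Since $\mu(Z\setminus Z')\le a\beta$, we have
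$$\mu_{u_i}(Z)\le\mu_{u_i}(Z')+\beta\le2Q_j(Z)/\eta+3\beta .$$
Using $\mu\le2Q_j$ and $P_i\le\mu/a$, we obtain
$$P_i(Z)\le2Q_j(Z)/\eta+2\beta,\qquad P_i(Z)\le2Q_j(Z)/a.\tag{3}$$

Now let $g=\varphi\circ f$ with $\varphi$ monotone. Adding a constant does not change the value of $g$, so assume $\mathbb E_{Q_j}e^g=1$. Each set $\{g>y\}$ lies in one of the two chains and has $Q_j$-measure at most $e^{-y}$. Apply the first bound in (3) for $y\le L$ and the second for $y>L$:
$$\begin{aligned}V_g(P_i\|Q_j)&\le\int_0^\infty P_i(g>y)\,dy\\&\le\int_0^\infty\min\{1,2e^{-y}/\eta\}\,dy+2\beta L+\int_L^\infty\frac{2e^{-y}}a\,dy\\&\le\log(1/\eta)+2\beta L+4 .\end{aligned}$$
By (1) and (2), this is less than $D(P_i\|Q_j)/\alpha$. Every pair in $E$ must therefore be marked by some function in the pool. The pool thus has at least $|E|a\beta/(4s^2)$ members. ∎

## B PROOFS OF THEOREMS 1 AND 2

We use two standard estimates. The second is the moment argument of Schmidt et al. [1995].

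**Lemma 2** *(i) Let $A_1,A_2,\dots$ be pairwise independent events of probability $a\in(0,1)$. For any event $Z$, at most $1/(a\beta^2)$ indices $l$ satisfy $\Pr[Z\mid A_l]>\Pr[Z]+\beta$.*

*(ii) Let $\xi_1,\dots,\xi_M\le1$ be $b$-wise independent random variables with $\Pr[\xi_m>\beta]\le\theta$, where $0<\beta<1$ and $\beta M\ge2b$. Their average exceeds $2\beta$ with probability at most $(2\theta/\beta)^b$.*

*Proof.* (i) The functions $(\mathbf 1_{A_l}-a)/\sqrt{a(1-a)}$ are orthonormal. Bessel's inequality gives $\sum_la(\Pr[Z\mid A_l]-\Pr[Z])^2\le1$.

(ii) If the average exceeds $2\beta$, then more than $\beta M$ of the variables exceed $\beta$. Apply Markov's inequality to the number of $b$-element sets of such variables. The probability is at most $\theta^b\binom Mb/\binom{\lceil\beta M\rceil}b\le(2\theta/\beta)^b$. ∎

### B.1 PROOF OF THEOREM 1

Use the first construction with
$$n=\lceil\sqrt{\log k}\rceil,\qquad \beta=\frac1{32\alpha},\qquad\eta=\frac\beta{\log n},\qquad\log\frac1\gamma=8\alpha\Big(\log\frac1\eta+4\Big),$$
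$$b=\Big\lceil\frac{2\log k}{\log n}\Big\rceil,\qquad M=\lceil2b/\beta\rceil .$$
Uniformly over the allowed $\alpha$, we have $L=O(\alpha\log\log\log k)=o(\log n)$. Hence, for large $k$,
$$a(n-1)\ge1,\qquad 2/(a\beta^3)\le\sqrt n.\tag{4}$$

Under $\mu$, the index $m$ is uniform and the coordinates of $x$ are independent of it and of each other. They equal $1,0,*$ with probabilities $\eta\gamma$, $\eta(1-\gamma)$, $1-\eta$. Under $\mu_u$ the same description holds, except that $x_{u_m}=1$.

**Condition (G1)** Under $\mu_u$ and given $m$, each coordinate other than $u_m$ is visible and disagrees with row $m$ of $v$ with probability at least $a$. These events are independent. So $\mu_u(\operatorname{supp}\nu_v)\le(1-a)^{n-1}\le1/e$.

**Condition (G2)** The difference $\mu_u(Z)-\mu(Z)$ is the average of the variables $\xi_m=\mu_u(Z\mid m)-\mu(Z\mid m)$. They are independent, since $\xi_m$ depends only on $u_m$. Lemma 2(i), applied to the events $\{x_l=1\}$, gives $\Pr[\xi_m>\beta]\le1/(a\beta^2n)$. By Lemma 2(ii) and (4), the probability in (G2) is at most $n^{-b/2}\le1/k$.

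**Condition (G3)** We use the entropy argument for read-$k$ families [Gavinsky et al., 2015]. Fix $u$, and let $\pi$ be the law of $v$ given $u\sim v$. This is a product distribution on the *free* entries $(m,l)$ with $l\ne u_m$.

When $u\sim v$, we have $\nu_v(A_u)=\eta$, and so $\nu_v(Z)/\eta\ge\nu_v(Z\mid A_u)$. It suffices to bound $\pi(\mathcal B)$, where
$$\mathcal B=\{v:\ u\sim v,\ \nu_v(Z\mid A_u)<\mu_u(Z)-2\beta\}.$$
Suppose $\pi(\mathcal B)>0$, and let $\pi'=\pi(\cdot\mid\mathcal B)$. Order the free entries $e$, and let $\kappa_e\ge0$ be the terms of the chain rule for $D(\pi'\|\pi)$. They sum to $\log(1/\pi(\mathcal B))$. Since $\pi$ is a product, convexity shows that conditioning on fewer earlier entries can only decrease a term. Thus the marginals on any set $S$ of free entries satisfy
$$D(\pi'_S\|\pi_S)\le\sum_{e\in S}\kappa_e .$$

A sample from $\nu_v(\cdot\mid A_u)$ is determined by its row $m$, its set $S$ of visible free entries, and the bits $v_S$. The pair $(m,S)$ is independent of $v$, and each free entry belongs to $S$ with probability $\eta/M$. When $v$ has law $\pi$, the sample has law $\mu_u$. Let $\nu'$ be its law when $v$ has law $\pi'$, so that $\nu'(Z)<\mu_u(Z)-2\beta$. Pinsker's inequality gives
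$$8\beta^2\le D(\nu'\|\mu_u)=\mathbb E_{m,S}D(\pi'_S\|\pi_S)\le\frac\eta M\log\frac1{\pi(\mathcal B)} .$$
Since $8\beta^2M/\eta=8\beta M\log n\ge32\log k$, condition (G3) follows.

**Counting** We have $2\alpha\beta L=L/16$, $\ \alpha(\log(1/\eta)+4)\le L/8$, and $L\ge32$. So (1) holds. Moreover,
$$\log(1/p)=M\log(1/\gamma)=O\Big(\alpha^2\log k\cdot\frac{\log\log\log k}{\log\log k}\Big).$$
Finally, $a\beta\ge1/n$ by (4), and $|\mathcal X|=M3^n$ gives $s=e^{O(\sqrt{\log k})}$. Lemma 1 now yields the stated bound. ∎

### B.2 PROOF OF THEOREM 2

Fix $d\ge2$ and put $K=2d^3-d^2$. By Bertrand's postulate, choose a prime $q$ with $k^{1/K}\le q\le2k^{1/K}$. Use the second construction with $\beta=1/\log q$. For large $k$, we have $2/\beta^3\le q$ and $\beta q\ge2d^2$. The coordinate $\tau$ is uniform under each of $\mu$, $\mu_u$ and $\nu_v$.

**Condition (G1)** The support of $\nu_v$ has at most $q^d$ points, whereas $\mu_u$ is uniform on $q^{n+1}$ points.

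**Condition (G2)** The $q^n$ hyperplanes $\{(y,z):z=wy\}$ are pairwise independent events of probability $1/q$. The evaluations $u(\tau)$ are uniform and $d$-wise independent. Apply Lemma 2 to $\xi_\tau=\mu_u(Z\mid\tau)-\mu(Z\mid\tau)$, with $\theta=q^{1-n}/\beta^2$. The probability in (G2) is at most
$$q^{-(n-2)d}=q^{-(2d^3-2d)}\le q^{-K}\le1/k .$$

**Condition (G3)** Fix $u$ and condition on $u\sim v$. The matrix $Y$ remains uniform, so its evaluations $Y(\tau)$ are uniform and $d^2$-wise independent. The variable $\xi_\tau=\mu_u(Z\mid\tau)-\nu_v(Z\mid\tau)$ depends only on $Y(\tau)$.

Distinct vectors $c$ with $c_1=1$ are linearly independent. For fixed $\tau$, the $q^{d-1}$ points $(\tau,Y(\tau)c,u(\tau)Y(\tau)c)$ are therefore pairwise independent and uniform on the $\tau$-slice of $A_u$. Chebyshev's inequality gives $\Pr[\xi_\tau>\beta]\le q^{1-d}/\beta^2$. By Lemma 2(ii), the probability in (G3) is at most
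$$p\,q^{-(d-2)d^2}=q^{-K}\le1/k .$$

**Counting** Condition (1) reads $6\alpha<(\log q)/4-1/2$. For large $k$, it holds whenever $\alpha\le(\log k)/(25K)$. Since $s=O_d(q^{n+2})$ and $a\beta\ge q^{-2}$, Lemma 1 gives
$$N_{\rm mon}(k,\alpha)=\Omega_d\big(k^2q^{-(d^3+5d^2+6)}\big)=\Omega_d\big(k^{\,2-(d^3+5d^2+6)/(2d^3-d^2)}\big).$$
The exponent exceeds $3/2-\epsilon$ once $d$ is large enough. ∎

## C PROOF OF THEOREM 3

Put the zero function in the pool and discard repeated distributions. Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger metric, and write $h_{ij}=h(P_i,P_j)$.

We build two pools. The first recovers a fraction of $h_{ij}^2$. The second recovers half of $D(P_i\|P_j)$, up to an additive error $O(t^2h_{ij}^2\log k)$.

**Short cycles** The first pool adapts the domination argument of Kamath et al. [2025] from triangles to longer cycles, and from total variation to the Hellinger metric.

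**Lemma 3** *There is a pool of $O(k^{1+1/t}\log k)$ functions in which every ordered pair $(i,j)$ finds a value of at least $h_{ij}^2/(64t^4)$.*

*Proof.* For an edge $e=\{i,j\}$ of the complete graph, let $\psi_e=(P_i-P_j)/(P_i+P_j)$, with either orientation. Then $|\psi_e|\le1$ and
$$\mathbb E_{P_i}\psi_e-\mathbb E_{P_j}\psi_e=\mathbb E_{P_i}\psi_e^2+\mathbb E_{P_j}\psi_e^2=\sum_x\frac{(P_i-P_j)^2}{P_i+P_j}\in[h_e^2,2h_e^2].$$
Put $\lambda=1/(16t^3)$. Say that $e$ *covers* $e'$ if, for each orientation of $e'$, one of $\pm\lambda\psi_e$ has value at least $h_{e'}^2/(64t^4)$.

Let $e=\{i,j\}$ be a longest edge in a cycle with at most $2t$ edges. By telescoping, the means of $\psi_e$ differ by at least $h_e^2/(2t)$ across some other edge $e'$ of the cycle. Every vertex $l$ of the cycle has $h_{li}\le th_e$, so
$$\|\sqrt{P_l}\,\psi_e\|_2\le(\sqrt2+t)h_e\le2th_e .$$
Use $e^y\le1+y+y^2$ for $|y|\le1$, and $\log(1+y)\le y$. For each orientation of $e'$, the appropriate sign of $\lambda\psi_e$ has value at least
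$$\frac{\lambda h_e^2}{2t}-4\lambda^2t^2h_e^2=\frac{h_e^2}{64t^4}.$$
So $e$ covers $e'$. The same calculation shows that every edge covers itself.

By the Moore bound, a graph on $k$ vertices with no cycle of length at most $2t$ has at most $m_0=2k^{1+1/t}$ edges. Thus any set of more than $m_0$ edges contains one that covers another.

By Turán's theorem, any set of $m$ edges contains at least $m(m/m_0-1)/2$ unordered pairs in which one member covers the other. Counting itself, some edge therefore covers at least $m/(2m_0)$ members of the set. Repeatedly choose such an edge among those still uncovered. The process ends after $O(m_0\log k)$ steps. ∎

**Splitting a likelihood ratio** Fix an index $w$, called the hub, and a radius $r\ge0$. For each $l$, let $\epsilon_l=1$ if $h_{lw}\le r$, and $\epsilon_l=r^2/h_{lw}^2$ otherwise. Define
$$R_l=(1-\epsilon_l)P_w+\epsilon_lP_l,\qquad\bar R=\frac1k\sum_lR_l,$$
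$$f_{l,w,r}=\log\frac{P_l}{R_l},\qquad g_{l,w,r}=\log\frac{\bar R}{P_l}.$$

**Lemma 4** *Let $\Lambda=\max\{h_{iw},h_{jw}\}$, and suppose that $h_{jw}\le r\le\Lambda$. Then $f=f_{i,w,r}$ and $g=g_{j,w,r}$ satisfy*
$$V_f(P_i\|P_j)+V_g(P_i\|P_j)\ge D(P_i\|P_j)-(36+4\log k)\Lambda^2 .$$

*Proof.* Write $P=P_i$, $Q=P_j$ and $R=R_i$. Convexity of $h^2$ in each argument puts every $R_l$, and also $\bar R$, within distance $r$ of $P_w$. Hence
$$h(Q,R),\ h(R,\bar R)\le2r,\qquad h(P,R),\ h(P,\bar R)\le2\Lambda .$$
Direct substitution gives
$$D(P\|Q)-V_f(P\|Q)-V_g(P\|Q)=\mathbb E_P\log(R/\bar R)+\log\mathbb E_Q(P/R).\tag{5}$$
For any distributions $S,T$ and function $\psi$, expanding $S=(\sqrt T+(\sqrt S-\sqrt T))^2$ and applying Cauchy–Schwarz gives
$$\mathbb E_S\psi\le\mathbb E_T\psi+2h(S,T)\sqrt{\mathbb E_T\psi^2}+h(S,T)^2\max\psi.\tag{6}$$

For the first term of (5), take $\psi=\min\{2(\sqrt{R/\bar R}-1),\ \log k\}$. Since $R\le k\bar R$, we have $\psi\ge\log(R/\bar R)$. Also $\mathbb E_{\bar R}\psi\le0$ and $\mathbb E_{\bar R}\psi^2\le4h(R,\bar R)^2\le16\Lambda^2$. By (6), the first term is at most $16\Lambda^2+4\Lambda^2\log k$.

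The second term vanishes if $\epsilon_i=1$, because then $R=P$. It also vanishes if $r=0$, because then $R=Q$. In the remaining case, $\epsilon_i=r^2/\Lambda^2$ and $P/R\le1/\epsilon_i$. Take $\psi=P/R-1$. Then $\mathbb E_R\psi=0$ and
$$\mathbb E_R\psi^2=\sum_x(\sqrt P-\sqrt R)^2\big(1+\sqrt{P/R}\big)^2\le16\Lambda^2/\epsilon_i .$$
By (6), the second term is at most $\mathbb E_Q\psi\le16r\Lambda/\sqrt{\epsilon_i}+4r^2/\epsilon_i=20\Lambda^2$. ∎

**Choosing hubs and radii** We use the following result of Thorup and Zwick [2005], in which $B(i)$ consists of the bunch and the pivots of $i$. For every metric $h$ on $k$ points, there are subsets $B(i)$ with $\sum_i|B(i)|=O(tk^{1+1/t})$ such that every pair $i,j$ has some $w\in B(i)\cap B(j)$ with
$$h_{iw}+h_{jw}\le(2t-1)h_{ij}.$$

For each $w$, store the indices $l$ with $w\in B(l)$ in a balanced binary search tree, keyed by $h_{lw}$. Add $f_{l,w,r}$ and $g_{l,w,r}$ to the pool whenever $r$ is the key of $l$ or of one of its ancestors. Together with the functions of Lemma 3, this gives $O(tk^{1+1/t}\log k)$ functions.

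Consider a pair $(i,j)$ and its hub $w$.

- If $h_{jw}\le h_{iw}$, let $r$ be the key of their lowest common ancestor. It lies between $h_{jw}$ and $h_{iw}$.
- Otherwise let $r=h_{jw}$, in which case $f_{i,w,r}=0$.

In both cases Lemma 4 applies with $\Lambda\le2th_{ij}$, and both of its functions are in the pool. Let $V^*$ be the best value available to the pair. Lemmas 4 and 3 give
$$D(P_i\|P_j)\le2V^*+4t^2(36+4\log k)h_{ij}^2\le\big(2+256t^6(36+4\log k)\big)V^* .$$
This proves the theorem. ∎

## D PROOF OF THEOREM 4

**Lower bound on $\rho$** Let $\bar P=\frac1k\sum_iP_i$. The standard compensation identity gives
$$T:=\sum_{i,j}D(P_i\|P_j)=k\sum_iD(P_i\|\bar P)+k\sum_jD(\bar P\|P_j).$$
For $f_i=\log(P_i/\bar P)$ and $g_j=\log(\bar P/P_j)$, we have
$$\sum_jV_{f_i}(P_i\|P_j)\ge kD(P_i\|\bar P),\qquad\sum_iV_{g_j}(P_i\|P_j)=kD(\bar P\|P_j),$$
where the first relation is Jensen's inequality. The diagonal terms are nonpositive, so dropping them cannot decrease either sum.

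One of the families $\{f_i\}$ and $\{g_j\}$ thus retains at least $T/2$, with its members assigned to disjoint sets of pairs. For $m\le k$, its best $m$ members retain at least a fraction $m/(2k)=(1-1/k)U$.

For $m>k$, keep the whole family, and add the optimal functions of the $m-k$ pairs with the largest deficits. The total deficit was at most $T/2$, and it falls by at least a fraction $(m-k)/(k(k-1))$. The retained fraction is at least
$$\frac12+\frac{m-k}{2k(k-1)}\ge(1-1/k)U .$$

**Upper bound on $\rho$** Fix $k$ and $m$. Let $\mathcal X=\{\pm1\}^k$ and $P_i(x)=2^{-k}(1+\delta x_i)$, where $\delta\le1/2$ tends to zero. For $i\ne j$, we have $D(P_i\|P_j)=\delta^2+O(\delta^3)$. Below, $\mathbb E$ without a subscript is uniform expectation, and each function in the pool is shifted so that $\mathbb Ef=0$.

Suppose $V_f(P_i\|P_j)>0$ for some pair. We claim that $\|f\|_\infty=O_k(\delta)$. Put $F=f-\mathbb E_{P_j}f$ and $y=\max F$. Every point has $P_j$-mass at least $2^{-k-1}$, so $y\ge2^{-k-1}\|f\|_\infty$ and
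$$\log\big(1+2^{-k-1}(e^y-1-y)\big)\le\log\mathbb E_{P_j}e^F<\mathbb E_{P_i}f-\mathbb E_{P_j}f\le2\delta\|f\|_\infty .$$
The left side is at least $c_k\min\{y,y^2\}$ for some $c_k>0$. The claim follows for small $\delta$.

For such an $f$, define $z\in\mathbb R^k$ by $z_i=\mathbb E[fx_i]/\delta$. Bessel's inequality gives $\mathbb Ef^2\ge\delta^2\|z\|^2$. Taylor expansion then yields, uniformly in $f$,
$$V_f(P_i\|P_j)\le\delta^2\big(z_i-z_j-\|z\|^2/2\big)+O_k(\delta^3).$$

Assign each pair with a positive best value to one function attaining that value. Let $E_f$ be the set of pairs assigned to $f$, and suppose it is nonempty. It never contains both orientations of a pair, because $V_f(P\|Q)+V_f(Q\|P)\le0$ by Jensen's inequality.

Let $\sigma=\sum_{(i,j)\in E_f}(e_i-e_j)$, where the $e_i$ are the standard basis vectors. Completing the square gives
$$\sum_{(i,j)\in E_f}V_f(P_i\|P_j)\le\frac{\delta^2\|\sigma\|^2}{2|E_f|}+O_k(\delta^3).$$
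We bound $\|\sigma\|^2$ in two ways.

- Each summand of $\sigma$ has squared norm 2, and distinct summands have inner product at most 1. Hence $\|\sigma\|^2\le|E_f|(|E_f|+1)$.
- For a unit vector $w$, Cauchy–Schwarz gives $\langle w,\sigma\rangle^2\le|E_f|\sum_{i<j}(w_i-w_j)^2\le k|E_f|$. Hence $\|\sigma\|^2\le k|E_f|$.

Summing over the pool, the retained total is at most
$$\tfrac12\delta^2\min\{mk,\ k(k-1)+m\}+O_k(\delta^3).$$
Dividing by $T=k(k-1)\delta^2+O_k(\delta^3)$ and letting $\delta\to0$ gives $\rho(k,m)\le U$. ∎
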